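# ON OPTIMAL DESCRIPTIONS OF A SINGLE SEQUENCE AND THE HALTING PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how hard it is to find the shortest descriptions of one fixed phenomenon. The following picture may help to explain the question.

A scientist spends her career on a single phenomenon. Each day brings one more observation, and each day she publishes a law which accounts for all the observations so far and which is, to within a few symbols, the shortest law that does so. She claims no such ability for any other phenomenon. Nor do we insist that she work mechanically. What must she know?

It is well known that finding shortest descriptions of *all* data is as hard as the halting problem. The usual proof, however, manufactures its own data, such as the first string which appears to be complex, and our scientist need never meet them. Indeed Daley [3], who studied the inference problem for single sequences, constructed non-recursive phenomena whose optimal descriptions are found by an algorithm. He built them from busy beaver numbers and similar encodings of the halting problem. He saw no connection between inferrability and the amount of information in a phenomenon, and he suggested that inferrability may depend on the order of the experiments. He also asked for a characterization of the sequences inferrable by partial recursive functions.

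As in [3], a phenomenon is an infinite binary sequence $x$, and the data are its initial segments $x^n=x(1)\cdots x(n)$. We call $p$ a *program for* the string $w$ if $\varphi_p(m)=w(m)$ for $1\le m\le |w|$. We write $K(w)$ for the least length of such a program. (This is the minimal-program complexity $K(w;|w|)$ of [3], also called decision complexity. It is not prefix complexity.) An oracle $A$ *describes $x$ with excess $d$* if there are an $A$-recursive function $F$ and a constant $c$ such that, for all $n$, $F(n)$ is a program for $x^n$ and

$$|F(n)|\le K(x^n)+d(n)+c. \tag{1.1}$$

When $d=0$ we say that $A$ describes $x$ *optimally*.

Our main result is that if $d$ is recursive and non-decreasing and $A$ describes $x$ with excess $d$, then

$$A \text{ computes the halting problem }\emptyset', \qquad\text{or}\qquad K(x^n)=O(2^{d(n)}\log n).$$

Whenever $d(n)\le\gamma\log n$ for some $\gamma<1$, this order of growth is attained with an oracle which does not compute $\emptyset'$. Thus for every sequence whose complexity is not $O(\log n)$, the inference problem has exactly the degree of $x\oplus\emptyset'$, and the logarithmic threshold is sharp. For the other two classical measures we determine the degree for all sequences. With the conditional complexity $C(x^n\mid n)$ it is that of $x\oplus\emptyset'$ for every non-recursive $x$. With the plain complexity $C(x^n)$ it is that of $x\oplus\emptyset'$ for every $x$.

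Let $\mathcal O^*$ be the class of sequences $x$ for which (1.1) can be met with $d=0$ and $F(n)=\varphi(x^n)$, where $\varphi$ is partial recursive. We determine the degrees of its members. The non-recursive members of complexity $O(\log n)$ have exactly the degrees of complete consistent extensions of Peano arithmetic (*PA degrees*). The members whose complexity is not $O(\log n)$ have exactly the degrees which compute $\emptyset'$. Any sequence can be turned into a member by altering an arbitrarily small positive fraction of its digits, yet every member satisfies $\limsup K(x^n)/n<1$. We also confirm that the order of the experiments matters.

The closest earlier results are the following. Beigel et al. [2] proved that an oracle which enumerates a bounded number of candidates for $C(w)$, for every string $w$, computes $\emptyset'$. This is the case $x=000\cdots$ of our Theorem 4.2(a). Kjos-Hanssen, Merkle and Stephan [8] proved that finding one incompressible string of each length requires exactly a PA degree. So one may know the complexity of one string of each length, to within a constant, without computing $\emptyset'$, and it is essential below that the strings extend one another. Epstein [5] showed, by means of a small hitting set, that a large table of prefix complexities has large mutual information with $\emptyset'$. We also use hitting sets, but mutual information does not yield a Turing reduction. Moser and Stephan [11] showed that recursive time bounds increase $C(x^n\mid n)$ by an unbounded amount if $x$ is neither recursive nor of diagonally non-recursive degree. Theorem 4.1(b) removes the second hypothesis. Finally, the idea of compressing a well-chosen initial segment, whose position is revealed by the length of its description, goes back to Martin-Löf [10].

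Section 2 contains the main theorem and the proof that it is sharp. Section 3 deals with $\mathcal O^*$. Section 4 treats the other measures and lists of candidates, and ends with some open questions. In the rest of this section we fix notation and state the known results which we need.

Programs are binary strings, identified with numbers when convenient. The numbering $\{\varphi_p\}$ is a universal programming system. That is, it is acceptable, and for each partial recursive $\theta$ there is a total recursive $\sigma$ with $\varphi_{\sigma(q)}(m)=\theta(q,m)$ and $|\sigma(q)|\le|q|+O(1)$. We put $C(w\mid n)=\min\{|p| : \varphi_p(n)=w\}$ and $C(w)=C(w\mid 0)$. An *inference device* is a total recursive $\psi$ such that $\psi(w)$ is always a program for $w$. We let $\mathcal O_\varphi$ be the set of members of $\mathcal O^*$ witnessed by $\varphi$, and $\mathcal O$ the union of the $\mathcal O_\psi$ over all inference devices.

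We identify sets of positive integers with their characteristic sequences. We write $\#V$ for the cardinality of $V$, and $|n|$ for the length of the binary representation of $n$. Logarithms are to base 2. The notation $u\sqsubseteq v$ means that $u$ is a prefix of $v$. A *path* is a set of the form $\{v : u\sqsubseteq v\sqsubseteq w\}$. There is an integer $c_0$ such that for all strings $w$ and digits $\beta$, with $n=|w\beta|$,

$$K(w),\,C(w)\le |w|+c_0,\qquad K(w)\le C(w)+c_0,\qquad K(w)\le K(w\beta)\le K(w)+c_0|n|. \tag{1.2}$$

We often describe a string by its place in a recursively enumerable (r.e.) set, written with a prescribed number of digits. The number of digits is then known to the decoder at no cost, while an auxiliary number $e$ costs $2\log e+O(1)$ digits.

We define $K_s(w)$ like $K(w)$, but require that $|p|,|w|\le s$ and that the computations involved halt within $s$ steps. If no program qualifies then $K_s(w)=\infty$. Thus $K_s$ is finite on only finitely many strings, is non-decreasing along paths, and decreases to $K$ as $s$ grows. The other measures are approximated in the same way. For $e\in\emptyset'$ let $T_e$ be the stage at which $e$ appears in a fixed enumeration of $\emptyset'$. If $A$ computes a function $s$ with $T_e\le s(e)$ for almost all $e\in\emptyset'$, then $\emptyset'\le_T A$.

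The first theorem below is in Loveland [9], where the statement about conditional complexity is credited to Meyer. Part (b) is its relativization. For the second theorem see Jockusch [6], Jockusch and Soare [7], and the book [4].

**Theorem 1.1.** (a) *$x$ is recursive $\iff$ $K(x^n)$ is bounded $\iff$ $C(x^n\mid n)$ is bounded.*

(b) *If $W_n$ are uniformly $A$-r.e. sets of bounded cardinality and $z^n\in W_n$ for all $n$, then $z\le_T A$.*

**Theorem 1.2.** (a) *$A$ has PA degree if and only if $A$ computes a bounded function $g$ with $g(j)\ne\varphi_j(j)$ whenever $\varphi_j(j)$ is defined.*

(b) *If $A$ has PA degree, and $G_s$ are non-empty, uniformly co-r.e. subsets of effectively given finite sets, then $A$ computes a function choosing a member of each $G_s$.*

(c) *There are low PA degrees, and these do not compute $\emptyset'$. The only r.e. PA degree is that of $\emptyset'$.*

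## 2. Optimal descriptions and the halting problem

The idea of the main proof is as follows. Suppose that an oracle has supplied programs for $x^1,\dots,x^n$ and that we have run them until they are confirmed. If a small number $e$ enters $\emptyset'$ after that, then $e$ is a very short name for a stage at which all these programs are visible. Knowing $e$, and nothing about $x$, we can choose a thin set of strings which meets every path along which the complexity keeps growing. Its members then have shorter descriptions. One of them is a prefix of $x$, so the oracle was wrong.

The set has to be thin at many levels of complexity at once. We obtain it by a linear-algebraic rounding argument of the kind used by Beck and Fiala [1].

**Lemma 2.1.** *Let $V$ be a finite set of strings, divided into classes $V_1,\dots,V_L$, and let $N\ge1$. There is a set $H\subseteq V$ such that*

(i) *$\#(H\cap V_j)\le \#V_j/N+L$ for each $j$, and*

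(ii) *every path which contains $2N$ members of $V$ contains a member of $H$.*

**Proof.** The *depth* of $v\in V$ is the number of its proper prefixes in $V$. Call $u\in V$ a *root* if its depth is divisible by $N$, and let $R$ be the number of roots. For a root $u$ and $0\le i<N$, let $D(u,i)$ consist of the extensions of $u$ in $V$ whose depth exceeds that of $u$ by $i$. These sets partition $V$, and $D(u,0)=\{u\}$. Consider the $R+L$ equations

$$\sum_i\lambda(u,i)=1\quad(u\text{ a root}),\qquad \sum_{u,i}\lambda(u,i)\,\#(D(u,i)\cap V_j)=\frac{\#V_j}{N}\quad(1\le j\le L).$$

They have the non-negative solution $\lambda(u,i)=1/N$. Take a non-negative solution with as few non-zero entries as possible. The corresponding columns are linearly independent, since otherwise we could move along a dependence until one more entry vanished. So at most $R+L$ entries are non-zero. Each root has at least one of them, and therefore at most $L$ roots have more than one.

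If $u$ has the single non-zero entry $\lambda(u,i)=1$, put $D(u,i)$ into $H$. For every other root put $D(u,0)$ into $H$. Roots of the first kind contribute at most $\#V_j/N$ members of $V_j$, and the others at most $L$. This proves (i).

The members of $V$ on a path have consecutive depths. If there are $2N$ of them, they include a root $u$ and a member of each $D(u,i)$. This proves (ii). □

When we apply the lemma, $H$ is always the first suitable set found by exhaustive search.

**Lemma 2.2.** *Let $a(e,i)$ be total recursive and $\tau(e,i)$ partial recursive. There is a constant $c'$ with the following property. Let $e,i\ge1$, let $T=\tau(e,i)$ be defined, and let $a=a(e,i)\le 2^{i-1}$. If on the prefixes of $w$ the function $K_T$ takes at least $2^{a+1}$ values in $[2^i,2^{i+1})$, then some prefix $v$ of $w$ satisfies*

$$K(v)\le K_T(v)-a+2\log e+c'.$$

**Proof.** For $2^i\le k<2^{i+1}$ let $V_k$ be the set of strings $v$ such that $K_T(v)=k$ and $K_T(u)<k$ for all proper prefixes $u$ of $v$. The members of $V_k$ are pairwise incomparable, so no two share a program, and $\#V_k\le2^k$.

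Apply Lemma 2.1 to these $L=2^i$ classes with $N=2^a$. By (ii), $H$ contains a prefix $v$ of $w$, say $v\in V_k$. Since $k-a\ge2^{i-1}\ge i$, (i) gives $\#(H\cap V_k)\le2^{k-a+1}$.

Let $q$ be the place of $v$ in $H\cap V_k$, written with exactly $k-a+1$ digits. As $2^{i-1}\le|q|-1<2^{i+1}$, the length of $q$ and one further digit determine $i$. Given $e$ as well, we compute in turn $a$, $k$, $T$, $H$ and $v$. □

**Theorem 2.1.** *Let $d$ be total recursive and non-decreasing. Suppose that $A$ describes $x$ with excess $d$ and that $\emptyset'\not\le_T A$.*

(a) *$K(x^n)=O(2^{d(n)}\log n)$.*

(b) *If $d=0$, then the number of values which $K(x^n)$ takes in $[2^i,2^{i+1})$ is bounded independently of $i$.*

**Proof.** (a) Adding a constant to $d$, we may suppose that (1.1) holds with $c=0$. Put $h(n)=2^{d(n)}|n|$ and suppose that $K(x^n)/h(n)$ is unbounded. Let $n(e,i)$ be the largest $n\ge1$ with $4^eh(n)\le2^i$, or $0$ if there is none. We use Lemma 2.2 with

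$$a(e,i)=d(n(e,i))+e,\qquad \tau(e,i)=T_e.$$

Given $e$, search with the help of $A$ for an $i$ such that $n=n(e,i)\ge1$ and

$$|F(n)|-d(n)\ge2^{i+1}. \tag{2.1}$$

To see that the search succeeds, take $m$ with $K(x^m)\ge6\cdot4^eh(m)$ and the least $i$ with $2^i\ge4^eh(m)$. Then $n\ge m$, so $|F(n)|\ge K(x^m)\ge3\cdot2^i$, while $d(n)\le h(n)\le2^i$.

Having found $i$, let $s(e)$ be the first stage $s$ such that $K_s(x^m)\le|F(m)|$ for all $m\le n$. The function $s$ is $A$-recursive. Hence there are arbitrarily large $e\in\emptyset'$ with $T=T_e>s(e)$. For such an $e$,

$$K(x^m)\le K_T(x^m)\le K(x^m)+d(n)\qquad(m\le n). \tag{2.2}$$

By (2.1) we have $4^e2^{d(n)}\le2^i\le K(x^n)\le n+c_0$, so $d(n)\le|n|$ when $e$ is large. Put $c_1=c_0+1$. By (1.2) and (2.2), as $m$ runs from $0$ to $n$, the value $K_T(x^m)$ starts at no more than $c_1|n|\le2^i$ and rises by at most $c_1|n|$ at a time. By (2.1) it reaches $2^{i+1}$. The number of its values in $[2^i,2^{i+1})$ is therefore at least

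$$\left\lfloor \frac{2^i}{c_1|n|}\right\rfloor\ge\left\lfloor\frac{4^e\,2^{d(n)}}{c_1}\right\rfloor\ge2^{a+1}$$

for large $e$, where $a=d(n)+e$. Also $a\le2^a\le2^{i-e}\le2^{i-1}$. Lemma 2.2 now gives an $m\le n$ with

$$K(x^m)\le K_T(x^m)-d(n)-e+2\log e+c'.$$

For large $e$ this contradicts (2.2).

(b) Suppose that the number of values is unbounded, and let $c$ be as in (1.1). Given $e$, search for an $i$ and for $2^{e+1}$ numbers $m$ such that the lengths $|F(m)|$ lie in $[2^i+c,2^{i+1})$ and differ pairwise by more than $c$. The search succeeds, because for a suitable $i$ there are $2^{e+1}$ values of $K(x^m)$ in $[2^i+c,2^{i+1}-c)$ differing pairwise by more than $2c$. Necessarily $e\le 2^{i-1}$.

Let $n$ be the largest of the numbers found and define $s(e)$ as before. If $T=T_e>s(e)$, then $|F(m)|-c\le K(x^m)\le K_T(x^m)\le|F(m)|$ for all $m\le n$. So $K_T$ takes $2^{e+1}$ values in $[2^i,2^{i+1})$ on the prefixes of $x^n$. Lemma 2.2 with $a(e,i)=e$ and $\tau(e,i)=T_e$ gives a contradiction for large $e$. □

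Part (b) of the following corollary shows that the information about halting which Daley put into the sequences of [3, Theorem 3.2] could not have been left out.

**Corollary 2.1.** (a) *If $K(x^n)$ is not $O(\log n)$, then $A$ describes $x$ optimally if and only if $x\oplus\emptyset'\le_T A$.*

(b) *If $K(x^n)=f(n)+O(1)$, where $f$ is total recursive, unbounded and non-decreasing, then $\emptyset'\le_T x$.*

**Proof.** (a) An oracle which describes $x$ computes $x$, since $x(n)=\varphi_{F(n)}(n)$, and it computes $\emptyset'$ by Theorem 2.1(a). Conversely, $\emptyset'$ decides whether $p$ is a program for $w$.

(b) The sequence $x$ describes itself optimally, by searching for a program of length at most $f(n)+O(1)$. Suppose $f(n)>f(n-1)$. A shortest program for $x^{n-1}$ and $O(1)$ further digits determine $f(n-1)$, hence $n$, hence $x^n$. So $f(n)-f(n-1)$ is bounded. Thus $K(x^n)$ tends to infinity by bounded increments, and Theorem 2.1(b) applies. □

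We next show that the bound in Theorem 2.1(a) cannot be lowered. The construction stores the past in the *length* of an incompressible string, a device also used in [11, Theorem 3.2].

**Theorem 2.2.** *Let $d$ be total recursive and non-decreasing, with $d(n)\le\gamma\log n$ for some $\gamma<1$ and almost all $n$. Let $A$ have PA degree and let $M>0$. There are a sequence $x\equiv_T A$ and an inference device $\psi$ such that $|\psi(x^n)|\le K(x^n)+d(n)+O(1)$ and*

$$M\le\limsup_n\frac{K(x^n)}{2^{d(n)}\log n}<\infty.$$

**Proof.** Fix an integer $a\ge0$ with $2^a(1-\gamma)\ge M$. There are infinitely many $j$ with $d(2^j)=d(2^{j+1})$, since otherwise $d(2^j)\ge j-O(1)$. Choose a recursive sequence $j_0<j_1<\cdots$ of such numbers and put

$$N_s=2^{d(2^{j_s})+a},\qquad b_s=j_s-\log N_s.$$

We let the sequence grow so fast that $b_0\ge1$, $b_{s+1}>N_sb_s$ and $j_{s+1}\ge2^{j_s+2}$.

Divide the interval $I_s=(2^{j_s},2^{j_s+1}]$ into $N_s$ cells of length $2^{b_s}$. A string $q$ of length $tb_s$, where $1\le t\le N_s$, can be read as $t$ numbers of $b_s$ digits. It therefore selects one point in each of the first $t$ cells. Let $P(q)$ be the set of these points. Note that $|q|$ determines $s$ and $t$.

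Call such a $q$ *bad* if some program of length less than $|q|-\log N_s-1$ computes the characteristic function of $P(q)$ on $(2^{j_s},\max P(q)]$. One program can do this for at most one $q$ of each length. So the proportion of bad strings of length $tb_s$ is less than $1/(2N_s)$, and some string of length $N_sb_s$ has no bad prefix. Badness is r.e., so by Theorem 1.2(b) $A$ computes such a string $p_s$ for each $s$.

Let $\langle s,p,\beta\rangle\ge s$ be an effective bijective coding of triples, and define

$$s_1=0,\qquad s_{i+1}=1+\langle s_i,p_{s_i},A(i)\rangle,\qquad x=\bigcup_iP(p_{s_i}).$$

Clearly $x\le_T A$. The intervals $I_s$ which $x$ meets reveal the numbers $s_i$, so $A\le_T x$.

From $s_i$ we can decode all the earlier strings $p_{s_1},\dots,p_{s_{i-1}}$. Hence there is a total recursive $\sigma$ with $|\sigma(q)|\le|q|+O(1)$ and the following property: if $q$ is a prefix of $p_{s_i}$ of length $tb_{s_i}$, then $\varphi_{\sigma(q)}$ is the characteristic function of $x\cap[1,\max P(q)]$. The decoding terminates on every input, so we can make every $\varphi_{\sigma(q)}$ total. Let $\psi(w)=\sigma(q)$ for the first shortest $q$ such that $|q|\le|w|$ and $\sigma(q)$ is a program for $w$. If there is none, let $\psi(w)$ be a table of $w$. Then $\psi$ is an inference device.

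Let $n\ge\min x$. The last point of $x$ in $[1,n]$ is $\max P(q)$ for a prefix $q$ of some $p_s$, $s=s_i$. We have $|q|\le2^{j_s}<n$, and $q$ is not bad. Therefore

$$|q|-d(n)-a-1\le|q|-\log N_s-1\le K(x^n)\le|\psi(x^n)|\le|q|+O(1).$$

This gives the bound on the excess. Since $|q|\le N_sj_s$, it also shows that the upper limit is finite. Finally, for $n=2^{j_s+1}$ and large $s=s_i$,

$$K(x^n)\ge N_sb_s-\log N_s-1\ge N_s(b_s-1)\ge2^a\,2^{d(n)}\big((1-\gamma)j_s-a-1\big).$$

So the upper limit is at least $2^a(1-\gamma)$. □

We can now settle the question of the order of the experiments. A recursive rearrangement can take an inference problem which is solved by a device to one which requires the halting problem.

**Theorem 2.3.** *There are a sequence $z\in\mathcal O$ of low degree and a recursive permutation $y$ of $z$ such that every oracle which describes $y$ optimally computes $\emptyset'$. In particular $y\notin\mathcal O^*$.*

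**Proof.** Carry out the last construction with $d=0$, $a=0$ and $A$ low, so that $N_s=1$ and $|p_s|=j_s$. Let $z$ be obtained from $x$ by writing $p_s$ in the positions $(2^{j_s+1},2^{j_s+1}+j_s]$ for each $s=s_i$. The programs $\sigma(q)$ can be made to write these copies too, and the lower bound is unaffected. So $z\in\mathcal O$.

To obtain $y$, exchange the intervals $(j_s,2j_s]$ and $(2^{j_s+1},2^{j_s+1}+j_s]$ for every $s$. All these intervals are disjoint. For $s=s_i$ the string $y^{2j_s}$ ends with $p_s$. Since $p_s$ is not bad, $K(y^{2j_s})\ge j_s-O(\log j_s)$, and Corollary 2.1(a) applies. A member of $\mathcal O^*$ describes itself optimally, and $y$ is low, so $y\notin\mathcal O^*$. □

## 3. Inferrable sequences and their degrees

In this section we study $\mathcal O^*$. Let $x\in\mathcal O_\varphi$. Define

$$f(w)=\max\{|\varphi(u)| : u\sqsubseteq w\},$$

provided that $\varphi(u)$ is defined and is a program for $u$ for every $u\sqsubseteq w$. Then $f$ is partial recursive, its domain is closed under prefixes, and for some constant $c$

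$$K(w)\le f(w)\ \text{ whenever } f(w)\text{ is defined},\qquad f(x^n)\le K(x^n)+c. \tag{3.1}$$

Call $w$ a *step* if $f(w)$ is defined and exceeds $f(u)$ for every proper prefix $u$ of $w$. The *order* of a step is the number of its proper prefixes which are steps. It is at most $f(w)$.

We first show that the PA degrees in Theorem 2.2 are necessary when $d=0$. The diagonalization adapts that of [8, Theorem 4.1].

**Theorem 3.1.** *Every non-recursive member of $\mathcal O^*$ has PA degree.*

**Proof.** Let $x$ and $f$ be as above. The steps with $f(w)=k$ are pairwise incomparable, so by (3.1) there are fewer than $2^{k+1}$ of them. Fix $b$. For each $k$ and each $j\le k$, enumerate the steps of order $j$ with $f(w)=k$, and colour them cyclically with $0,\dots,2^b-1$ as they appear. Call a step of order $j$ *marked* if $\varphi_j(j)$ is defined and equals its colour.

The marked steps with $f(w)=k$ are r.e. uniformly in $b$ and $k$. Their number is at most $2^{k+1-b}+k+1$, which is at most $2^{k+2-b}$ for large $k$. For such $k$ they satisfy

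$$K(w)\le f(w)-b+2\log b+O(1),$$

with a constant independent of $b$. Fix $b$ so large that this is incompatible with (3.1) for prefixes of $x$. Then only finitely many prefixes of $x$ are marked.

If $x$ is non-recursive then $f(x^n)$ is unbounded, so for each $j$ exactly one prefix of $x$ is a step of order $j$. Let $g(j)$ be its colour. The function $g$ is bounded, is recursive in $x$, and differs from $\varphi_j(j)$ for almost all $j$. After changing finitely many values we may apply Theorem 1.2(a). □

In particular, by Theorem 1.2(c), every r.e. member of $\mathcal O^*$ is recursive or Turing complete.

We turn to members of large complexity. The next lemma says that the complexity of any string can be raised at nearly the full rate.

**Lemma 3.1.** *For every string $w$ and every $b\ge1$ there is a string $u$ of length $b$ with $K(wu)\ge C(w)+b-2\log b-O(1)$.*

**Proof.** Let $k=\max\{K(wu) : |u|=b\}$, so that $k\ge b$. Let $E$ be the set of all $v$ such that $K(vu)\le k$ whenever $|u|=b$. Call a string *heavy* if it has at least $2^{b-1}$ programs of length at most $k$. The heavy strings form a tree in which any set of pairwise incomparable strings has fewer than $2^{k+2-b}$ members. The tree therefore has fewer than $2^{k+2-b}$ branching points.

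Every $v\in E$ is a branching point, since $v0$ and $v1$ are both heavy. As $E$ is r.e. uniformly in $k$ and $b$, the string $w\in E$ is determined by $b$ and a string of length $k+2-b$. □

**Theorem 3.2.** *For every $\varepsilon>0$ there are a periodic set $R$ of density less than $\varepsilon$ and a partial recursive $\varphi$ such that every sequence $x$ agrees outside $R$ with some $y\in\mathcal O_\varphi$ satisfying $y\le_T x\oplus\emptyset'$.*

**Proof.** Choose $B=2^b$ so large that $(b+4)/B<\min(\varepsilon,1)$ and that $|C(wu)-C(w)|<4B$ whenever $|u|=B$. Divide the positions into blocks of length $B$, and let $R$ consist of the first $b+4$ positions of each block.

Suppose that $w=y^{jB}$ has been defined. The next digit of $y$ is a $\beta$ which maximizes $K(w\beta)$. The following $b+3$ digits give $C(w)$ modulo $8B$. The rest of the block is copied from $x$. Clearly $y\le_T x\oplus\emptyset'$.

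Let $(j+1)B\le n<(j+2)B$. From the residues recorded in $y^n$ we compute successively the exact values $C(y^0),C(y^B),\dots,C(y^{jB})$. By the case of Lemma 3.1 in which $u$ is a single digit, there is an absolute constant $c$ with

$$C(y^{jB})-c\le K(y^{jB+1})\le K(y^n)\le C(y^{jB})+4B+c.$$

Let $\varphi(y^n)$ be the first program for $y^n$ found whose length is at most the right-hand side. On strings shorter than $B$ let $\varphi$ give a table. □

For a random sequence such alterations cannot be confined to a set of density zero, as the next theorem shows.

**Theorem 3.3.** *If $x\in\mathcal O^*$ then $\limsup_n K(x^n)/n<1$.*

**Proof.** Let $f$ be as in (3.1). Suppose that $w$ is a prefix of $x$, that $v$ is the longest step with $v\sqsubseteq w$, and that $|w|-|v|<\Delta$. Then

$$C(w)\le f(w)+2\log\Delta+O(1). \tag{3.2}$$

Indeed, a shortest program for $w$ and $O(1)$ further digits determine $f(w)$. We run the program and evaluate $f$ on successive prefixes until this value appears. This finds $v$, and then $|w|-|v|$ gives $w$.

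If $v$ and $v'$ are consecutive steps on $x$ with $|v'|-|v|=\Delta$, apply (3.2) to $v'$ without its last digit. Together with (3.1) this gives, for a constant $c_1\ge1$,

$$f(v')-f(v)\le2\log\Delta+O(1)\le\Delta/2+c_1. \tag{3.3}$$

Fix $b$. For $w$ in the domain of $f$, enumerate the strings $u$ of length $b$ as $f(wu)$ becomes defined, but omit the first one for which $f(wu)\ge f(w)+b/2$. Let $U(w)$ be the set enumerated. We claim that the following holds when $b$ is large: if $w$ is a prefix of $x$ and some step $v\sqsubseteq w$ has $|w|-|v|<b$, then $\#U(w)\le2^b-1$ and the next $b$ digits of $x$ form a member of $U(w)$.

For the first assertion we may assume that all the $f(wu)$ are defined. By Lemma 3.1, (1.2) and (3.1), one of them is at least $f(w)+b-O(\log b)$, so some $u$ is omitted. For the second, an omitted $u$ is computable from $w$ and $b$. By (3.2),

$$K(wu)\le f(w)+O(\log b)<f(wu)-c,$$

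so $wu$ is not a prefix of $x$. This proves the claim, and we fix such a $b$.

Cut $x^{mb}$ into $m$ blocks of length $b$. Call a block *active* if a step on $x$ ends in it, and let $\alpha$ of the first $m-1$ blocks be active. A decoder which has produced a block can tell whether it is active. If it is, the next block is specified by one of $2^b-1$ indices. So, with $\eta=b-\log(2^b-1)>0$,

$$K(x^{mb})\le mb-\eta\alpha+O(\log m).$$

On the other hand, at most $b(\alpha+1)$ steps end in the $m$ blocks. Summing (3.3) gives

$$K(x^{mb})\le mb/2+c_1b\alpha+O(1).$$

Use the second bound when $\alpha\le m/(4c_1)$ and the first otherwise. Since $K(x^n)$ is non-decreasing, the theorem follows. □

We collect these results.

**Theorem 3.4.** (a) *The degrees of the non-recursive $x\in\mathcal O^*$ with $K(x^n)=O(\log n)$ are exactly the PA degrees. Each of them contains such a member of $\mathcal O$.*

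(b) *The degrees of the $x\in\mathcal O^*$ for which $K(x^n)$ is not $O(\log n)$ are exactly the degrees which compute $\emptyset'$.*

(c) *The supremum of $\limsup_n K(x^n)/n$ over $x\in\mathcal O^*$ is $1$, and it is not attained.*

**Proof.** Part (a) follows from Theorems 3.1 and 2.2. The degrees in (b) compute $\emptyset'$ by Theorem 2.1.

Conversely, let $\emptyset'\le_T A$, and take $R$ and $B$ from the proof of Theorem 3.2 with $\varepsilon<1/2$. Form $x$ by writing $A$ on one residue class modulo $B$ outside $R$, and an $\emptyset'$-recursive Martin-Löf random sequence $z$ on the other positions outside $R$. Put zeros on $R$. The resulting $y\in\mathcal O^*$ has the degree of $A$. Since $C(z^n)\ge n-O(\log n)$ (see [4]), we have $K(y^n)\ge(1-2\varepsilon)n-O(\log n)$. This completes (b), and with Theorem 3.3 it gives (c). □

## 4. Alternative formulations

In this section we vary first the measure of complexity and then what is demanded of the oracle. For monotone complexity there is no analogue of Theorem 2.1, because every Martin-Löf random sequence is its own optimal description (see [3, Section 3]). For conditional and plain complexity, by contrast, even the logarithmic exceptions disappear.

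Write $Q(w)=C(w\mid |w|)$, and let $Q_s$ be its approximation at stage $s$.

**Theorem 4.1.** *Let $x$ be non-recursive.*

(a) *If $F\le_T A$ satisfies $\varphi_{F(n)}(n)=x^n$ and $|F(n)|\le Q(x^n)+O(1)$ for all $n$, then $\emptyset'\le_T A$.*

(b) *For every total recursive $t$, the difference $Q_{t(n)}(x^n)-Q(x^n)$ is unbounded.*

**Proof.** There is a constant $c_1$ with $|Q(w\beta)-Q(w)|\le c_1$ for all $w$ and $\beta$. Let $c$ be the constant in (a), or a supposed bound in (b). For $a\ge1$ put $N=2^a$ and $B_j=[4Nj,4N(j+1))$. Choose, effectively in $a$, a number $M\ge4Nc_1+c$ such that $2^i\ge2a+i+2$ whenever $2^{i+1}>M$.

Suppose that $j$ and $T$ satisfy

$$M\le Q(x^m)\le Q_T(x^m)\le Q(x^m)+c\qquad(m\in B_j). \tag{4.1}$$

The largest of the values $Q_T(x^m)$, $m\in B_j$, is at most twice the smallest. So for some $i$ with $2^{i+1}>M$, at least $2N$ of these strings have $Q_T(x^m)\in[2^i,2^{i+1})$.

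Let $V$ be the set of all $v$ with $|v|\in B_j$ and $Q_T(v)\in[2^i,2^{i+1})$. Classify its members by the pair $(|v|,Q_T(v))$. There are $L=2^{a+i+2}$ classes. A class with $Q_T=k$ has at most $2^k$ members, and $L\le2^{k-a}$. Lemma 2.1 gives a set $H$ which contains some $x^m$ with $m\in B_j$ and has at most $2^{k-a+1}$ members in each class with $Q_T=k$.

Now $a$ and $m$ determine $j$, and $k$ determines $i$. Hence $x^m$ is computable from $m$, $a$, $T$ and a string of length $Q_T(x^m)-a+1$. If $T$ is the value of a fixed partial recursive function of $a$ and $m$, then

$$Q(x^m)\le Q_T(x^m)-a+2\log a+O(1),$$

which contradicts (4.1) for large $a$.

By Theorem 1.1(a), $Q(x^m)$ is unbounded. Since it changes by at most $c_1$ at a time, for each $a$ there is a $j$ with $Q(x^m)\ge M+c$ throughout $B_j$. For (b) we may assume that $t$ is non-decreasing, and we take this $j$ and $T=t(4N(j+1))$.

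For (a), the oracle finds a $j$ with $|F(m)|\ge M+c$ throughout $B_j$, and then a stage $s(a)$ at which $Q_{s(a)}(x^m)\le|F(m)|$ throughout $B_j$. If $a\in\emptyset'$ and $T_a>s(a)$, then (4.1) holds with $T=T_a$. This is impossible for large $a$, so $\emptyset'\le_T A$. □

Part (b) implies that with conditional complexity an inference device succeeds only on recursive sequences.

We now weaken the demand on the oracle. It need only enumerate $r$ guesses at the complexity of $x^n$, one of which is good. One may think of a team of $r$ scientists, of whom a different one may be right each day. To refute such a team we must compress the *same* initial segment $r$ times.

**Theorem 4.2.** *Let $x\le_T A$, and let $E_1,E_2,\dots$ be uniformly $A$-r.e. sets of at most $r$ numbers each. Then $\emptyset'\le_T A$ in each of the following cases.*

(a) *There are constants $0\le\gamma<1/r$ and $c$ such that every $E_n$ meets the interval $[C(x^n),\,C(x^n)+\gamma\log n+c]$.*

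(b) *Every $E_n$ contains $K(x^n)$, and $K(x^n)/\log n\to\infty$.*

**Proof.** Let $J$ stand for $C$ in case (a) and for $K$ in case (b). When $J_s(v)$ is finite, let $\pi_s(v)$ be the least program witnessing it, programs being ordered by length and then lexicographically. To each large $\ell$ we attach numbers $n$ and $d$.

In case (a) we take $\gamma$ rational and $c$ integral, and put $n=2^{\ell^2}$ and $d=\lceil\gamma\ell^2\rceil+c$.

In case (b) we put $d=0$ and use $A$ to find an $n\ge4^\ell$ with

$$K(x^n)>2^{\ell^2}\log n. \tag{4.2}$$

This is done as follows. Let $\rho(n)$ be the number of members of $E_n$ which are at least $K(x^n)$, and let $\rho^*=\limsup\rho(n)$. Beyond some point $\rho(n)\le\rho^*$. If for such an $n$ we see, at some stage $s$, $\rho^*$ members of $E_n$ which are at least $K_s(x^n)$, then the least of them is $K(x^n)$. This happens for infinitely many $n$, and almost all of these satisfy (4.2).

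In both cases put $a=d+\ell$ and $N=2^a$. These numbers are computable from $\ell$ without the oracle. Define $t_0=a$ and $t_{i+1}=t_i+2^{t_i-a}$, and call the intervals $[t_i,t_{i+1})$ *windows*.

*The sets to be compressed.* Given $e_1,\dots,e_r\le\ell$ in $\emptyset'$, we define sets $S_0\supseteq S_1\supseteq\cdots\supseteq S_r$. Let $S_0$ consist of all non-empty strings. Given $S_{j-1}$, put $T=T_{e_j}$. Call $v\in S_{j-1}$ a *node* of round $j$ if $\pi_T(v)$ is defined and no proper prefix $u\in S_{j-1}$ of $v$ has $\pi_T(u)=\pi_T(v)$. Strings which share a program are comparable, so at most $2^k$ nodes have $J_T(v)=k$.

For each window apply Lemma 2.1 to the nodes whose value of $J_T$ lies in that window, classified by this value. Let $S_j$ be the union of the resulting sets $H$. The window containing $k$ has length at most $2^{k-a}$, so at most $2^{k-a+1}$ members of $S_j$ have $J_T(v)=k$. The finite set $S_j$ is computable from $\ell,e_1,\dots,e_j$. Hence for large $\ell$ and all $v\in S_j$,

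$$J(v)\le J_{T_{e_j}}(v)-a+O(\log\ell)<J_{T_{e_j}}(v)-d. \tag{4.3}$$

*The reduction.* Call a stage $s$ *good* for $\ell$ if the following two conditions hold.

(i) For $1\le m\le n$ we have $J_s(x^m)\le m+c_0$, and some number enumerated into $E_m$ by stage $s$ lies in $[J_s(x^m),J_s(x^m)+d]$.

(ii) Whenever $1\le j\le r$ and $e_1,\dots,e_j\le\ell$ have entered $\emptyset'$ by stage $s$, every $v$ in the corresponding set $S_j$ satisfies $J_s(v)<J_{T_{e_j}}(v)-d$.

The oracle can recognize good stages, and by (4.3) all sufficiently late stages are good. Let $W_\ell$ be the set of approximations to the first $\ell$ digits of $\emptyset'$ which occur at good stages. The sets $W_\ell$ are uniformly $A$-r.e., and each contains the true initial segment. By Theorem 1.1(b) it suffices to show that $\#W_\ell\le r$ for large $\ell$.

Suppose not. Then there are good stages $s_0<\cdots<s_r$ and numbers $e_j\le\ell$ with $s_{j-1}<T_{e_j}\le s_j$. Form the sets $S_j$ for these numbers. We show below that $S_r$ contains some $v=x^m$ with $m\le n$. Let $g_j\in E_m$ be the number given by (i) at stage $s_j$. Then

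$$g_j\le J_{s_j}(v)+d<J_{T_{e_j}}(v)\le J_{s_{j-1}}(v)\le g_{j-1}.$$

So $E_m$ has $r+1$ members, a contradiction.

It remains to find $v$. Note that by (i), in every round, $J_T\le n+c_0$ on the non-empty prefixes of $x^n$.

*Case (a).* Distinct strings have distinct plain descriptions, so every prefix of $x^n$ in $S_{j-1}$ is a node of round $j$. Fewer than $N$ nodes have $C_T<a$, and for large $\ell$ at most $\log n$ windows meet $[a,n+c_0]$. By Lemma 2.1(ii), a path of prefixes of $x^n$ which misses $S_j$ therefore contains fewer than $G=3N\log n$ members of $S_{j-1}$.

By induction on $j$, any $G^j$ consecutive non-empty prefixes of $x^n$ include a member of $S_j$. Since $\log G=\gamma\ell^2+O(\ell)$ and $r\gamma<1$, we have $G^r\le n$ for large $\ell$. So $S_r$ contains a prefix of $x^n$.

*Case (b).* Here $a=\ell\le\frac12\log n$. If $t_i>\log n$, then $t_{i+1}-a\ge\sqrt n$ and $t_{i+2}\ge2^{\sqrt n}>n+c_0$. So at most three windows meet $[\log n,n+c_0]$.

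For a suitable constant $c_1$, independent of $\ell$, put $G_0=c_1$ and $G_j=(6N+2)(G_{j-1}+c_1)$. We claim that if $u\sqsubseteq w\sqsubseteq x^n$ and no member of $S_j$ lies strictly between $u$ and $w$, then

$$K(w)\le K(u)+G_j\log n. \tag{4.4}$$

For $j=0$ this follows from (1.2). For $j>0$ let $T=T_{e_j}$, and divide the members of $S_{j-1}$ strictly between $u$ and $w$ into consecutive groups. Those with $K_T<\log n$ form an initial group, and the others are grouped by the value of $\pi_T$. Since $\pi_T$ is non-decreasing along a path, each of the latter groups except possibly the first begins with a node. By Lemma 2.1(ii) there are fewer than $6N$ such nodes. So there are at most $6N+1$ groups in all.

Within a group $K$ grows by at most $c_1\log n$. This is clear for the initial group. In any other group, a program for the first member, together with its length and $e_j$, yields the common value of $\pi_T$, which is a program for the last member. Across each of the at most $6N+2$ gaps before, between and after the groups, $K$ grows by at most $G_{j-1}\log n$ by the induction hypothesis. This proves (4.4).

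If $S_r$ contained no prefix of $x^n$, then (4.4) with $u$ empty and $w=x^n$ would give $K(x^n)=O(2^{r\ell}\log n)$. For large $\ell$ this contradicts (4.2). □

The bound $\gamma<1/r$ is best possible. For $x=000\cdots$ and a suitable constant $c$, the recursive lists $E_n=\{\lceil (i/r)\log n\rceil+c : 1\le i\le r\}$ have the property in (a) with $\gamma=1/r$.

**Corollary 4.1.** *Let $x$ be any sequence.*

(a) *An oracle $A$ computes plain descriptions of all the $x^n$, of length $C(x^n)+O(1)$, if and only if $x\oplus\emptyset'\le_T A$.*

(b) *If $C(C(x^n)\mid x^n)$ is bounded, then $\emptyset'\le_T x$.*

(c) *If $C(x^n)=f(n)+o(\log n)$ for a total recursive $f$, then $\emptyset'\le_T x$.*

**Proof.** In (a), the oracle $x\oplus\emptyset'$ clearly suffices, and an oracle which computes the descriptions computes $x$. The remaining assertions are instances of Theorem 4.2(a). For (a), let $E_n$ consist of the length of the description of $x^n$. For (b), take $A=x$ and let $E_n$ consist of the outputs on input $x^n$ of all programs up to a fixed length. For (c), take $A=x$, $\gamma=1/2$ and $E_n=\{f(n)+\lceil\frac14\log n\rceil+c\}$ with $c$ large. □

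Some questions remain open. (i) Must every oracle which describes a non-recursive sequence optimally have PA degree? The proof of Theorem 3.1 uses the fact that $\varphi$ sees only $x^n$. (ii) Does Theorem 4.2(b) hold when $K(x^n)/\log n$ is merely unbounded? (iii) Theorem 3.4 determines the degrees of the members of $\mathcal O^*$, but it is not a test for membership. Is there such a test which does not mention an inferring function?
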